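\documentclass[11pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{xspace}
\usepackage{tikz}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\upg}{^{\uparrow}}
\newcommand{\dng}{^{\downarrow}}
\def\StackSPT{{\sc StackSPT}\xspace}
\def\DEF#1{\textbf{\emph{#1}}}

\begin{document}

\title{The Stackelberg Shortest Path Tree Game in Planar Digraphs
Has No Approximation Scheme, Unless P\,=\,NP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Stackelberg shortest path tree game, a leader prices $k$ edges of a directed graph
whose other edges have fixed costs. Each vertex is then served from a common root
along a cheapest path, and the leader collects the prices on those paths.

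We show that it is NP-hard to approximate the optimal revenue within a factor of $1.005$
in directed \emph{planar} graphs, even when the maximum degree is $3$ and all fixed costs
and demands are $1$. The proof uses a spiral network in which constraints can cross
each other without diluting the gap of the reduction.
We also give a fully polynomial-time approximation scheme for graphs of bounded treewidth.
Hence, assuming $\mathrm{P}\neq\mathrm{NP}$, the game has a polynomial-time approximation
scheme on the digraphs of a minor-closed class if and only if the class excludes some planar graph.
Finally, for arbitrary demands and costs written in binary, the Exponential Time Hypothesis rules out exact
algorithms with exponent $o(k)$, already for treewidth $2$.
\end{abstract}

\section{Introduction}

In a \emph{Stackelberg network pricing game}, a \emph{leader} puts tolls on the edges
she owns, and a \emph{follower} reacts by buying a cheapest subnetwork of some prescribed kind.
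High tolls earn more per use, but they drive the follower to the edges of competitors.

The model goes back to Labb\'e, Marcotte and Savard~\cite{lms}, whose follower buys paths.
For a single path, Roch, Savard and Marcotte~\cite{rsm} gave a logarithmic approximation.
Joret~\cite{joret} ruled out an approximation scheme, and Briest et al.~\cite{bckln}
ruled out all factors below $2$, unless $\mathrm{P}=\mathrm{NP}$.
Bil\`o et al.~\cite{bgpw} introduced the game in which the follower buys a shortest path tree
and pays for each edge according to its load. This game is our subject.

The hard instances of~\cite{joret,bckln} are not planar, while the road networks that
motivate toll setting nearly are. One would thus like to know whether near-optimal tolls
can be computed in planar networks. For the game where the follower buys a minimum spanning tree,
Cardinal et al.~\cite{cardinal} proved NP-hardness in planar graphs and gave a polynomial algorithm
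for bounded treewidth. They proposed it as a step towards a planar approximation scheme,
and they named the shortest path tree game as a further target for their methods.
We determine exactly which minor-closed classes admit an approximation scheme for the latter game.

\paragraph{The pricing problem.}
An instance of \StackSPT, also called a \DEF{network}, has the following parts:
\begin{itemize}
\item A directed graph $G=(V,E)$ with $n$ vertices, $m$ edges and a root $r$. Parallel edges are allowed.
\item A set $E_P\subseteq E$ of $k\ge 1$ \DEF{priceable} edges. The edges of $E_F=E\setminus E_P$ are \DEF{fixed}.
\item A rational \DEF{cost} $c(e)\ge 0$ for each fixed edge $e$.
\item A rational \DEF{demand} $\phi(v)\ge 0$ for each vertex $v$.
\end{itemize}
To keep the revenue bounded, each vertex must be reachable from $r$ using fixed edges.
Planarity, degrees, treewidth and minors refer to the underlying undirected graph.

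The leader selects a \DEF{price function} $p:E_P\to\RR_{\ge 0}$. The \DEF{toll} of a path is the sum of
its prices, and its \DEF{length} is its toll plus the sum of its costs.
Let $\tau_p(v)$ be the largest toll of a shortest path from $r$ to $v$. We say that $v$ \DEF{pays} $\tau_p(v)$.
As usual, then, ties are resolved in favor of the leader. A single shortest path tree realizes all the values $\tau_p(v)$;
it is found by minimizing first the length and then the cost~\cite{cabello}.
The task is to maximize the \DEF{revenue}
\[
	\rho(p)~:=~\sum_{v\in V}\phi(v)\,\tau_p(v).
\]
Its maximum is denoted by $\OPT$, or by $\OPT(G)$.

\paragraph{Our results and comparison.}
Our main result (Theorem~\ref{thm:main}) is that approximating \StackSPT within a factor of $1.005$ is NP-hard in
simple directed planar graphs of maximum degree $3$ with unit costs and unit demands.
To our knowledge, no inapproximability result was known for this game in planar graphs.

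There was reason to expect the opposite. Cabello~\cite{cabello} groups the vertices by the last priceable edge on their path.
The groups are connected and behave like the cells of an additively weighted Voronoi diagram,
so in a planar network they interact along a planar graph. Such structure usually leads to approximation schemes,
in polynomial time by layering~\cite{baker} or in quasi-polynomial time by Voronoi separators~\cite{mp,plw}.
Hardness in planar graphs is known for other pricing models, such as tollbooth pricing~\cite{envy}
and fuel pricing~\cite{fuel}. In tollbooth pricing each customer has its own pair of endpoints,
and these pairs can encode any graph, even when the network is a star. In our instances all paths start at $r$,
and the whole input is one planar digraph with a root and some marked edges.

We complement the main result in three ways.
\begin{itemize}
\item For bounded treewidth there is a fully polynomial-time approximation scheme (FPTAS), for arbitrary costs and demands
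	(Theorem~\ref{thm:fptas}). This gives a dichotomy for minor-closed classes (Corollary~\ref{cor:dichotomy}).
\item Planar instances with small integer costs and demands can be solved exactly in $2^{O(\sqrt n\log n)}$ time.
	Under the Exponential Time Hypothesis (ETH), the exponent $\sqrt n$ cannot be improved polynomially even if
	a small constant relative error is allowed (Corollary~\ref{cor:eth}).
\item For constant $k\ge 2$, Cabello~\cite{cabello} solves the problem with arbitrary costs and demands in $O(m+n^k\log^{k-1}n)$ time,
	improving on~\cite{bgpw} for $k\ge 3$. Under ETH, the exponent cannot be reduced to $o(k)$ even for treewidth $2$ (Theorem~\ref{thm:sp}).
\end{itemize}
For unit demands, the algorithm of Briest, Hoefer and Krysta~\cite{bhk} gives an $O(\log n)$-approximation.
We do not determine whether a constant factor is achievable in planar graphs. Our main reduction also needs one-way edges,
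directed cycles and many destinations, so it does not cover undirected networks, acyclic networks, or a single destination.

The usual way to make a reduction planar is to put a gadget at each crossing. Each gadget needs its own share of the objective
to make it work properly, and the many crossings then destroy the gap. We avoid this with three ideas:
\begin{itemize}
\item Three long chains of binary choices wind around each other in a spiral. Two must stay at a large distance from $r$ and
	one at a small distance. Short fixed edges make a choice in one chain force a choice in its neighbor,
	so implications travel across the spiral. Just five demand vertices enforce all the implications.
	Encoding conflicts between choices by fixed shortcuts is an idea from~\cite{rsm,joret}.
\item Between a low and a high chain we insert an optional route at an intermediate distance.
	Implications pass through it whether or not it is used. This is our crossing, and it carries no demand.
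\item Fixed edges running \emph{backwards} along the low chain give toll-free access to the whole spiral.
	They bound what each destination can pay, but they cannot be used to skip a choice.
\end{itemize}

\paragraph{Notation.}
We write $uv$ or $u\to v$ for an edge from $u$ to $v$. We set $c(e)=0$ for $e\in E_P$ and $p(e)=0$ for $e\in E_F$,
and we extend functions on edges to paths by summation.
The distance from $r$ to $v$ under the prices $p$ is $d_p(v)$.
Thus $d_0(v)$ is the distance when all prices are zero. We use $d_\infty(v)$ for the distance in $G-E_P$. Clearly
\begin{equation}\label{eq:basic}
	\tau_p(v)~\le~ d_p(v)~\le~ d_\infty(v).
\end{equation}
A \DEF{tree} is always a spanning tree directed away from $r$, and $T[r,v]$ is its path to $v$.
The size of a largest independent set in a graph $\Gamma$ is $\alpha(\Gamma)$.

\section{Hard problems}
\label{sec:prelim}

ETH implies that satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in $2^{o(s)}$ time~\cite{ipz}.
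We will reduce from the following known results. The first is the gap behind H{\aa}stad's bound of $7/6$ for vertex cover.

\begin{theorem}[\cite{hastad}]\label{thm:hastad}
	For every $\eta>0$ it is NP-hard to distinguish $N$-vertex graphs $\Gamma$ with $\alpha(\Gamma)\ge(1/4-\eta)N$
	from those with $\alpha(\Gamma)\le(1/8+\eta)N$.
\end{theorem}

The second combines the PCP theorem of quasi-linear size with the standard linear-size reductions to bounded degree.

\begin{theorem}[\cite{dinur,py}]\label{thm:dinur}
	There is a constant $\eta>0$ and a polynomial-time algorithm that maps a 3-CNF formula with $s$ clauses to an integer $a$ and
	a bounded-degree graph $\Gamma$ with $N\le s\log^{O(1)}s$ vertices, such that $\alpha(\Gamma)\ge a$ if the formula
	is satisfiable and $\alpha(\Gamma)\le a-\eta N$ otherwise.
\end{theorem}

We use $k$-SUM in its form with $k$ lists: given nonempty finite sets $A_1,\dots,A_k$ of nonnegative integers, decide whether
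$x_1+\dots+x_{k-1}=x_k$ for some $x_i\in A_i$. When $k$ is part of the input, this contains Subset Sum and is NP-hard.

\begin{theorem}[\cite{pw}]\label{thm:pw}
	Under ETH, $k$-SUM on $N$ numbers of $O(k\log N)$ bits, with $k<N^{0.99}$, cannot be solved in $N^{o(k)}$ time.
\end{theorem}

\section{Potentials and discounts}
\label{sec:potentials}

A \DEF{potential} is a function $x:V\to\RR$ such that $x(r)=0$ and $x(v)-x(u)\le c(uv)$ for each fixed edge $uv$.
It defines the prices
\[
	p_x(uv)~:=~\max\{0,\,x(v)-x(u)\}\qquad (uv\in E_P).
\]
Under these prices every edge $uv$ has length at least $x(v)-x(u)$. Hence a path from $r$ to $v$ of length $x(v)$ is a shortest path.

\begin{lemma}\label{le:integer}
	The value $\OPT$ is the maximum of
	\begin{equation}\label{eq:lp}
		\sum_{v\in V}\phi(v)\bigl(x(v)-c(T[r,v])\bigr)
	\end{equation}
	over all trees $T$ and potentials $x$ with $x(v)-x(u)\ge c(uv)$ for all edges $uv$ of $T$.
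	If the costs are integers, some maximizer $x$ is integral, and $p_x$ is an integral optimal price function.
\end{lemma}
\begin{proof}
	Given $p$, take $x=d_p$ and a shortest path tree realizing the values $\tau_p(v)$. This pair is feasible and has value $\rho(p)$.
	Conversely, consider a feasible pair $(T,x)$. Under $p_x$ each edge $uv$ of $T$ has length exactly $x(v)-x(u)$.
	Thus $T[r,v]$ is a shortest path with toll $x(v)-c(T[r,v])$, and $\rho(p_x)$ is at least~\eqref{eq:lp}.

	For each of the finitely many trees $T$ we have a linear program with difference constraints. Its feasible region is bounded because
	$0\le x\le d_\infty$, and its matrix is totally unimodular. So the maximum is attained, and for integer costs it is attained at an integral point.
\end{proof}

The revenue is not continuous in the costs or the prices. A small proportional discount makes it robust.
This device is common in pricing and is usually attributed to Nisan; see~\cite{chk}.

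\begin{lemma}\label{le:discount}
	Let $0<\eps<1$ and let $Q$ be any shortest path from $r$ to $v$ under the prices $(1-\eps)p$. Then
	\[
		\eps\,\tau_p(v)~\le~ d_p(v)-d_{(1-\eps)p}(v)~\le~\eps\, p(Q).
	\]
\end{lemma}
\begin{proof}
	A path realizing $\tau_p(v)$ has length $d_p(v)-\eps\tau_p(v)$ under $(1-\eps)p$, which gives the first inequality.
	The path $Q$ has length $d_{(1-\eps)p}(v)+\eps p(Q)$ under $p$, which gives the second.
\end{proof}

In particular, after the discount \emph{every} shortest path to $v$ has toll at least $(1-\eps)\tau_p(v)$.
This remains true if all prices are then raised by a small enough amount.
Therefore the supremum of the revenue is still $\OPT$ if ties are resolved against the leader,
or if prices must be strictly positive as in~\cite{cabello}.

\section{The spiral network}
\label{sec:spiral}

Let $\Gamma$ be a simple undirected graph with vertices $1,\dots,N$ and with $q\ge 1$ edges, numbered $1,\dots,q$.
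We build a network $G(\Gamma)$ with one \DEF{block} for each vertex of $\Gamma$ and one \DEF{column} for each edge of $\Gamma$.
See Figure~\ref{fig:block}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,xscale=1.3,yscale=.48,dot/.style={circle,fill,inner sep=1.1pt}]
\foreach \X/\Y/\lab in {a/0/L_i,b/-3/M_i,c/-6/H_i,d/-9/\bar L_i,e/-12/\bar H_i}{
  \node at (-.6,\Y) {$\lab$};
  \foreach \J in {0,1,2,3}{\node[dot] (\X\J) at (2*\J,\Y) {};}
  \foreach \J in {1,2,3}{
    \node[dot] (\X u\J) at (2*\J-1,\Y+.9) {};
    \node[dot] (\X d\J) at (2*\J-1,\Y-.9) {};}}
\foreach \I/\J in {0/1,1/2,2/3}{
  \foreach \Z in {u,d}{
    \foreach \X in {a,b,c,e}{
      \draw[->,dashed] (\X\I)--(\X\Z\J); \draw[->,dashed] (\X\Z\J)--(\X\J);}
    \draw[->,dashed] (d\J)--(d\Z\J); \draw[->,dashed] (d\Z\J)--(d\I);}
  \draw[->] (a\J)--(a\I); \draw[->] (d\I)--(d\J);
  \foreach \A/\B in {ad/bu,bu/bd,bd/cu,du/cd,dd/eu}{\draw[->,very thick] (\A\J)--(\B\J);}
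  \draw[->,very thick] (2*\J-1,-14.1)--(ed\J);
  \draw[->,very thick] (au\J)--(2*\J-1,2.1);}
\end{tikzpicture}
\caption{Three columns of block $i$. Dashed edges are priceable. Thick edges are links, of cost $1$.
	Thin horizontal edges are back edges, of cost $0$. Twins are not drawn.}
\label{fig:block}
\end{figure}

\paragraph{Rows.}
Block $i$ has five rows. From top to bottom they are
\[
	L_i,\quad M_i,\quad H_i,\quad \bar L_i,\quad \bar H_i,
\]
where the letters stand for low, middle and high. Block $i+1$ lies below block $i$.
A row $X$ has \DEF{hubs} $X(0),\dots,X(q)$ and, for each column $j$, an upper \DEF{gate} $X\upg(j)$ and a lower gate $X\dng(j)$.
Its $j$th \DEF{diamond} consists of the four priceable edges
\[
	X(j-1)\to X\upg(j)\to X(j),\qquad X(j-1)\to X\dng(j)\to X(j).
\]
In the rows $\bar L_i$ these four edges are reversed, so that those rows run from right to left.

\paragraph{Chains.}
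For each $X\in\{L,H,\bar L,\bar H\}$ and each $i<N$ we identify $X_i(q)$ with $X_{i+1}(0)$.
We also identify $L_N(q)$ with $\bar L_N(q)$. This creates three directed chains of diamonds.
The \DEF{low chain} starts at $L_1(0)$, follows the rows $L_1,\dots,L_N,\bar L_N,\dots,\bar L_1$, and ends at $\bar L_1(0)$.
The two \DEF{high chains} run from $H_1(0)$ to $H_N(q)$ and from $\bar H_1(0)$ to $\bar H_N(q)$.
Each diamond of the low chain gets a fixed \DEF{back edge} of cost $0$ from its last hub to its first hub.

\paragraph{Links.}
In each column $j$ and each block $i$ we add the following fixed edges of cost $1$, called \DEF{links}. We omit the argument $j$.
\begin{equation}\label{eq:links}
	L_i\dng\to M_i\upg\to M_i\dng\to H_i\upg,\qquad
	\bar L_i\upg\to H_i\dng,\qquad
	\bar L_i\dng\to \bar H_i\upg,\qquad
	L_{i+1}\upg\to \bar H_i\dng .
\end{equation}
The last link is absent for $i=N$.

\paragraph{Ends.}
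The chains and the middle rows are connected as follows.
\begin{itemize}
\item The root $r$ is a new vertex. It has a priceable edge to $L_1(0)$ and a fixed edge of cost $1$ to $\bar L_1(0)$.
\item For $X\in\{H,\bar H\}$ there is a priceable edge $\bar L_1(0)\to X_1(0)$. There are also
	fixed edges $\bar L_1(0)\to X_1(0)$ and $\bar L_N(q)\to X_N(q)$, both of cost $4$.
\item For each $i$ there is a priceable edge $L_i(0)\to M_i(0)$ and a fixed edge $M_i(0)\to H_i(0)$ of cost $2$.
\item For each $i$ there is a new vertex $z_i$, two fixed edges $L_i(q)\to z_i\to M_i(q)$ of cost $1$ each,
	and a priceable edge $z_i\to M_i(q)$.
\end{itemize}

\paragraph{Blocked gates.}
To \DEF{block} a gate is to delete its two priceable edges; its links stay.
If edge $j$ of $\Gamma$ joins the vertices $a<b$, we block $M_a\upg(j)$ and $M_b\dng(j)$.
This is the only step that uses the adjacencies of $\Gamma$.
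Afterwards, each remaining priceable edge gets a parallel fixed edge of cost $5$, its \DEF{twin}.
The twins only serve to make every vertex reachable using fixed edges.

\paragraph{Demands.}
The five \DEF{heavy terminals} $\bar L_1(0)$, $H_1(0)$, $H_N(q)$, $\bar H_1(0)$, $\bar H_N(q)$ have demand $N$ each.
The \DEF{light terminals} $M_1(q),\dots,M_N(q)$ have demand $1$ each. All other demands are $0$.

\medskip
The network $G(\Gamma)$ has $O(Nq)$ vertices and edges, and its costs are in $\{0,\dots,5\}$.

\begin{lemma}\label{le:planar}
	The network $G(\Gamma)$ is planar.
\end{lemma}
\begin{proof}
	Parallel edges can be ignored. Leave out $r$ and postpone the identifications.
	Draw the $5N$ rows one below the other in a rectangle, as in Figure~\ref{fig:block},
	with the hubs $X(0)$ on its left side and the hubs $X(q)$ on its right side.
	Each link joins two vertically consecutive gates and is drawn as a vertical segment.
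	Each back edge is the horizontal diagonal of its diamond. Only diamonds of middle rows contain a link,
	and those have no back edge, so there is no crossing.
	The remaining edges, and the paths through the vertices $z_i$, join consecutive hubs on one side of the rectangle.
	We draw them along that side.

	Now draw each identification as a curve outside the rectangle.
	For $X\in\{L,H,\bar L,\bar H\}$ and $i<N$, the points $X_i(q)$ appear on the right side in the same top-to-bottom order
	as their partners $X_{i+1}(0)$ on the left side. So we can join these pairs by disjoint nested arcs passing above the rectangle.
	No arc ends on the left side of block $1$, so we can place $r$ there and join it to $L_1(0)$ and $\bar L_1(0)$.
	No arc ends on the right side of block $N$, so we can join $L_N(q)$ to $\bar L_N(q)$ there.
	Contracting the identification curves gives a plane drawing of $G(\Gamma)$.
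\end{proof}

\section{Hardness in planar networks}
\label{sec:hardness}

From $r$ we reach the end of the low chain at cost $1$, and from there the back edges lead to all its hubs.
Hence, in $G(\Gamma)$,
\begin{equation}\label{eq:caps}
	d_\infty(v)~\le~\begin{cases}
		1 & \text{if $v$ is a hub of the low chain,}\\
		3 & \text{if $v$ is a light terminal,}\\
		5 & \text{if $v$ is the first or last hub of a high chain.}
	\end{cases}
\end{equation}
By~\eqref{eq:basic}, no terminal pays more than its bound in~\eqref{eq:caps}.
We call a terminal \DEF{saturated} if it pays exactly this bound.
When all the heavy terminals are saturated, they contribute $(1+4\cdot5)N=21N$ to the revenue.

\begin{lemma}\label{le:complete}
	We have $\OPT(G(\Gamma))\ge 23N+\alpha(\Gamma)$.
\end{lemma}
\begin{proof}
	Let $I$ be a largest independent set of $\Gamma$. Consider a column whose edge joins $a<b$.
	We give it the state \emph{down} if $a\in I$, and the state \emph{up} otherwise.
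	The \emph{selected} gates of a column are all its lower gates in state down, and all its upper gates in state up.
	If $a\in I$ the state is down, and if $b\in I$ then $a\notin I$ and the state is up.
	Hence, for $i\in I$, no selected gate of $M_i$ is blocked.

	Define $x(r)=0$ and $x(z_i)=2$. Let $x$ be $1$ on the hubs of the low chain,
	$3$ on the hubs of the middle rows, and $5$ on the hubs of the high chains.
	On the gates, $x$ depends on the state of the column as follows, in every block:
	\[
	\begin{array}{l|cc|cc|cc|cc|cc}
		 & L\upg & L\dng & M\upg & M\dng & H\upg & H\dng & \bar L\upg & \bar L\dng & \bar H\upg & \bar H\dng\\ \hline
		\text{up}   & \mathbf 1 & 2 & \mathbf 3 & 4 & \mathbf 5 & 2 & \mathbf 1 & 4 & \mathbf 5 & 2\\
		\text{down} & 4 & \mathbf 1 & 2 & \mathbf 3 & 4 & \mathbf 5 & 4 & \mathbf 1 & 2 & \mathbf 5
	\end{array}
	\]
	The selected gates, in bold, have the same value as the hubs of their row.

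	In both states, $x$ increases by exactly $1$ along each link in~\eqref{eq:links}.
	Along the back edges and the fixed edges listed under ``Ends'', it increases by exactly the cost of the edge.
	Along a twin it increases by at most $5$. Thus $x$ is a potential, and we use the prices $p_x$.

	Suppose that a path from $r$ to $v$ has only priceable edges and that $x$ is nondecreasing along it.
	Then its length and its toll are both $x(v)$, so $v$ pays $x(v)$.
	Following the selected gates we find such a path to each hub of the low chain, and then to each hub of the high chains.
	For $i\in I$ we also find one to $M_i(q)$, by leaving the low chain at $L_i(0)$ and following $M_i$.
	For $i\notin I$ we follow the low chain to $L_i(q)$, take the fixed edge to $z_i$, and take the priceable edge to $M_i(q)$.
	This path has length $3=x(M_i(q))$ and toll $2$. Altogether,
	\[
		\rho(p_x)~\ge~ 21N+3|I|+2(N-|I|)~=~23N+\alpha(\Gamma).\qedhere
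	\]
\end{proof}

For the converse, call a path \DEF{clean} if it has only priceable edges and back edges.
Every other edge has positive cost. By~\eqref{eq:basic} and~\eqref{eq:caps}, a saturated terminal $v$ has
$\tau_p(v)=d_p(v)$, and so it is reached by a clean shortest path.

\begin{lemma}\label{le:gates}
	Let $p$ be a price function that saturates all heavy terminals.
	\begin{enumerate}
	\item[(a)] Each diamond of the low chain has a gate $g$ with $d_p(g)\le 1$.
	\item[(b)] Each diamond of a high chain has a gate $g$ with $d_p(g)=5$.
	\item[(c)] If $M_i(q)$ is saturated, each diamond of $M_i$ has an unblocked gate $g$ with $d_p(g)=3$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	A clean path from $r$ enters the low chain at its first hub. It may leave the low chain for the first hub of a high chain or of a middle row,
	and then it stays in that chain or row. It never visits a vertex $z_i$.
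	Since back edges point backwards, a clean path can advance from one hub to the next only through an unblocked gate.
	So a clean path from $r$ to the last hub of a chain, or of a middle row, visits all its hubs and an unblocked gate in each of its diamonds.
	We will also use that $d_p$ is nondecreasing along a shortest path.

	For (a), take a clean shortest path to $\bar L_1(0)$, which is at distance $1$.

	For (b), take a clean shortest path to the last hub of the high chain. Both ends of this chain are saturated and thus at distance $5$.
	Hence all vertices of the path between them are at distance $5$. Note that this includes all hubs of the chain.

	For (c), we now know that $d_p(H_i(0))=5$. The edge $M_i(0)\to H_i(0)$ of cost $2$ then gives $d_p(M_i(0))\ge 3$.
	A clean shortest path to $M_i(q)$ has length $3$, so all its vertices from $M_i(0)$ onwards are at distance $3$.
\end{proof}

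The next lemma says that implications travel down a column. It makes no assumption about the middle rows that they cross.

\begin{lemma}\label{le:cross}
	Let $p$ be a price function that saturates all heavy terminals, and let $j$ be a column.
	If $d_p(M_a\dng(j))\le 3$, then $d_p(M_b\upg(j))\le 2$ for all $b>a$.
\end{lemma}
\begin{proof}
	We omit $j$. Assume that $d_p(M_i\dng)\le 3$ for some $i<N$. Each link $uv$ satisfies $d_p(v)\le d_p(u)+1$.
	In each line below, the left inequality follows from the preceding conclusion using one link of~\eqref{eq:links},
	and the right one follows from Lemma~\ref{le:gates}(a) or (b):
	\begin{align*}
		d_p(H_i\upg)&\le 4, &&\text{hence} & d_p(H_i\dng)&=5;\\
		d_p(\bar L_i\upg)&\ge 4, &&\text{hence} & d_p(\bar L_i\dng)&\le 1;\\
		d_p(\bar H_i\upg)&\le 2, &&\text{hence} & d_p(\bar H_i\dng)&=5;\\
		d_p(L_{i+1}\upg)&\ge 4, &&\text{hence} & d_p(L_{i+1}\dng)&\le 1.
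	\end{align*}
	The links $L_{i+1}\dng\to M_{i+1}\upg\to M_{i+1}\dng$ now give $d_p(M_{i+1}\upg)\le 2$ and $d_p(M_{i+1}\dng)\le 3$.
	The result follows by induction on $i$, starting at $i=a$.
\end{proof}

\begin{lemma}\label{le:value}
	We have $\OPT(G(\Gamma))=23N+\alpha(\Gamma)$.
\end{lemma}
\begin{proof}
	By Lemma~\ref{le:complete}, only the upper bound is missing. Take an integral optimal price function $p$,
	which exists by Lemma~\ref{le:integer}. A terminal that is not saturated then pays at least $1$ less than its bound in~\eqref{eq:caps}.
	If some heavy terminal is not saturated, we get $\rho(p)\le 21N-N+3N=23N$.

	Otherwise let $I$ be the set of indices $i$ such that $M_i(q)$ is saturated. We have $\rho(p)\le 21N+2N+|I|$,
	so it suffices to show that $I$ is independent. Suppose that edge $j$ of $\Gamma$ joins $a,b\in I$, with $a<b$.
	The gates $M_a\upg(j)$ and $M_b\dng(j)$ are blocked, so Lemma~\ref{le:gates}(c) gives
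	\[
		d_p(M_a\dng(j))=3\quad\text{and}\quad d_p(M_b\upg(j))=3.
	\]
	This contradicts Lemma~\ref{le:cross}.
\end{proof}

It remains to get rid of the numbers and the large degrees.

\begin{lemma}\label{le:unit}
	Given $\Gamma$, we can construct in polynomial time an integer $S$ and a simple planar network $G'$
	with maximum degree $3$, unit costs and unit demands, such that
	\[
		\bigl|\,\OPT(G')/S-(23N+\alpha(\Gamma))\,\bigr|~\le~1/2.
	\]
\end{lemma}
\begin{proof}
	Let $G=G(\Gamma)$ have $n$ vertices and $m$ edges. Its total demand is $\Phi=6N$. Set
	\[
		\eps=\frac1{100N},\qquad B=3m+n,\qquad \Lambda=\frac{\Phi B}{\eps^2}.
	\]
	Fix a plane drawing of $G$. Replace each vertex $v$ by a directed cycle of $\deg(v)+1\ge 3$ fixed edges.
	Attach the edges incident to $v$ to distinct vertices of this cycle, respecting their cyclic order, and call the remaining cycle vertex $v'$.
	The new root is $r'$. Replace each original fixed edge $e$ by a directed path of $\Lambda c(e)+1$ fixed edges.
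	Let $n_0$ be the number of vertices so far, and let $K=n_0^2$. Finally, attach to each $v'$ an outgoing path of fixed edges
	with $K\phi(v)$ new vertices. All costs and demands are set to $1$.
	The resulting network $G'$ is simple and planar, has maximum degree $3$, and has polynomial size.
	All its vertices are reachable using fixed edges.

	Let $d,\tau$ refer to the network $G$ with its costs multiplied by $\Lambda$, whose optimum is $\Lambda\,\OPT(G)$.
	Let $d',\tau'$ refer to $G'$. The two networks have the same priceable edges.
	A simple path from $r$ to $v$ lifts to a path from $r'$ to $v'$ that is longer by at most $B$.
	A path from $r'$ to $v'$ projects to a walk from $r$ to $v$ that is not longer. Hence
	\[
		0~\le~ d'_p(v')-d_p(v)~\le~ B\qquad\text{for all $p$ and $v$.}
	\]
	So the middle term in Lemma~\ref{le:discount} differs by at most $B$ between the two networks.
	Using the first inequality of that lemma in one network and the second in the other, we get
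	\begin{equation}\label{eq:transfer}
	\begin{aligned}
		\tau'_{(1-\eps)p}(v')~&\ge~(1-\eps)\,\tau_p(v)-B/\eps,\\
		\tau_{(1-\eps)p}(v)~&\ge~(1-\eps)\,\tau'_p(v')-B/\eps.
	\end{aligned}
	\end{equation}
	In $G'$ the attached paths contribute $K\sum_v\phi(v)\tau'_p(v')$ to the revenue.
	The other $n_0$ vertices pay at most $n_0$ each by~\eqref{eq:basic}, and so at most $K$ in total.
	Put $S=K\Lambda$ and $R=\OPT(G')/S$. We sum~\eqref{eq:transfer} with the weights $\phi(v)$, taking $p$ optimal for the scaled $G$ in the first line
	and optimal for $G'$ in the second. Since $\Phi B/(\eps\Lambda)=\eps$ and $1/\Lambda\le\eps$, this gives
	\[
		R~\ge~(1-\eps)\,\OPT(G)-\eps,\qquad \OPT(G)~\ge~(1-\eps)R-2\eps.
	\]
	By Lemma~\ref{le:value} we have $\OPT(G)\le 24N$, and thus $|R-\OPT(G)|\le (24N+2)\eps/(1-\eps)<1/2$.
\end{proof}

\begin{theorem}\label{thm:main}
	It is NP-hard to approximate \StackSPT within a factor of $1.005$, even in simple directed planar graphs of maximum degree $3$
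	where each fixed edge has cost $1$ and each vertex has demand $1$.
\end{theorem}
\begin{proof}
	Apply Lemma~\ref{le:unit} to the graphs of Theorem~\ref{thm:hastad} with $\eta=10^{-3}$.
	Taking disjoint copies of $\Gamma$, we may assume that $N\ge 200$.
	In the first case $\OPT(G')/S\ge 23.249N-1/2$, and in the second case $\OPT(G')/S\le 23.126N+1/2$.
	The ratio of these bounds exceeds $1.005$. The revenue of a given price function can be computed in polynomial time,
	so a $1.005$-approximation would distinguish the two cases.
\end{proof}

\section{Bounded treewidth and minor-closed classes}
\label{sec:treewidth}

We now show that planar graphs are the only obstacle to an approximation scheme in a minor-closed class.
We use the following standard form of dynamic programming. Suppose that each vertex must get one of at most $D$ labels,
that each constraint involves one vertex or two adjacent vertices, and that the objective is a sum of terms that depend on one label each.
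Given a tree decomposition of width $w$, an optimal labeling can be found in time $D^{w+1}$ times a polynomial.
A tree $T$ can be encoded in this way: the label of $v\neq r$ records the edge of $T$ entering $v$ and the depth of $v$,
and we require that depths increase by one along the recorded edges.

\begin{lemma}\label{le:exact}
	Assume that the costs are integers in $\{0,\dots,W\}$, where $W\ge1$, and that a tree decomposition of width $w\ge 1$ is given.
	Then \StackSPT can be solved with $(mW+n)^{O(w)}$ arithmetic operations.
\end{lemma}
\begin{proof}
	We maximize~\eqref{eq:lp} over integral $x$. In addition to the tree, the label of $v$ records the integers $x(v)$ and $c(T[r,v])$,
	which lie in $\{0,\dots,nW\}$. All the constraints, including the consistency of the second number, are constraints on edges.
\end{proof}

\begin{theorem}\label{thm:fptas}
	For each constant $w$, \StackSPT has an FPTAS in networks of treewidth at most $w$, for arbitrary nonnegative rational costs and demands.
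\end{theorem}
\begin{proof}
	After scaling, the costs are integers bounded by some $W\ge 1$ of polynomial bit length.
	Distances may be much larger than tolls, so we pass to the reduced costs
	\[
		b(uv)~:=~c(uv)+d_0(u)-d_0(v)~\ge~0\qquad(uv\in E).
	\]
	A path $P$ from $r$ to $v$ has $b(P)=c(P)-d_0(v)$. Thus $b+p$ and $c+p$ define the same shortest paths.

	Let $\Delta(v)=d_\infty(v)-d_0(v)$. Suppose that $\Delta(v)>0$, and set all prices to $\Delta(v)/k$.
	A path realizing $d_0(v)$ contains a priceable edge and now has length at most $d_\infty(v)$.
	So some shortest path to $v$ contains a priceable edge, and $\OPT\ge\phi(v)\Delta(v)/k$. Summing over $v$,
	\begin{equation}\label{eq:surplus}
		\sum_{v\in V}\phi(v)\Delta(v)~\le~ nk\cdot\OPT.
	\end{equation}

	Let $1/\eps\ge 2$ be an integer. Set $\gamma=\eps^2/(2n^2k)$ and $\delta=\gamma/(2n)$, so that $(1+\delta)^n\le 1+\gamma$.
	Let $Y$ consist of $0$ and the powers of $1+\delta$ in $[1,2nW]$.
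	A \DEF{sketch} is a tree $T$ together with functions $x,y:V\to Y$ that vanish at $r$ and satisfy
	\begin{align}
		x(v)\ge x(u)+b(uv),\quad y(v)&\ge y(u)+b(uv) &&\text{for each edge $uv$ of $T$,}\label{eq:s1}\\
		(1-\gamma)\,x(v)&\le x(u)+b(uv) &&\text{for each fixed edge $uv$.}\label{eq:s2}
	\end{align}
	Its \DEF{value} is $\sum_v\phi(v)\bigl((1-n\gamma/\eps)\,x(v)-y(v)\bigr)$.
	The size of $Y$ and the bit lengths of its elements are polynomial in the input length and $1/\eps$.
	Hence we can compute a tree decomposition~\cite{bodlaender} and then a sketch of maximum value in polynomial time.

	We first \emph{claim that some sketch has value at least $(1-\eps)\OPT$}.
	Take an integral optimal price function $p^*$ and a shortest path tree $T$ realizing its revenue. Put $x^*(v)=d_{p^*}(v)-d_0(v)$ and $y^*(v)=b(T[r,v])$.
	Then $x^*-y^*=\tau_{p^*}$ and $0\le y^*\le x^*\le\Delta\le nW$.
	Process the edges $uv$ of $T$ from the root downwards. Define $x(v)$ by rounding up $x(u)+b(uv)+p^*(uv)$,
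	and $y(v)$ by rounding up $y(u)+b(uv)$. Each number to be rounded is either $0$, which we keep, or at least $1$, which we round to a power of $1+\delta$.
	Each rounding multiplies by at most $1+\delta$, so
	\[
		x^*\le x\le(1+\gamma)x^*,\qquad y^*\le y\le(1+\gamma)y^*.
	\]
	In particular all values lie in $Y$. Condition~\eqref{eq:s1} holds by construction. Condition~\eqref{eq:s2} holds because
	$(1-\gamma)x(v)\le x^*(v)\le x^*(u)+b(uv)$ for each fixed edge $uv$. By~\eqref{eq:surplus}, the value of this sketch is at least
	\[
		\OPT-\frac{2n\gamma}{\eps}\sum_{v}\phi(v)\Delta(v)~\ge~(1-\eps)\,\OPT.
	\]

	We next \emph{claim that a sketch of value $\nu$ yields prices with revenue at least $(1-\eps)\nu$}.
	For each priceable edge $uv$ put $p(uv)=\max\{0,x(v)-x(u)-b(uv)\}$. We output $(1-\eps)p$.
	Fix a vertex $t$, let $P=T[r,t]$, and let $Q$ be a simple shortest path to $t$ under $(1-\eps)p$.
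	By~\eqref{eq:s1}, each edge $uv$ of $T$ has $b(uv)+p(uv)\le x(v)-x(u)$. So $b(P)+p(P)\le x(t)$, and also $b(P)\le y(t)$. Therefore
	\[
		b(Q)+(1-\eps)p(Q)~\le~ b(P)+(1-\eps)p(P)~\le~(1-\eps)\,x(t)+\eps\, y(t).
	\]
	On the other hand, every edge $uv$ satisfies $(1-\gamma)x(v)\le x(u)+b(uv)+p(uv)$. Induction along $Q$ gives
	\[
		b(Q)+p(Q)~\ge~(1-\gamma)^n x(t)~\ge~(1-n\gamma)\,x(t).
	\]
	Subtracting the two inequalities and dividing by $\eps$, we obtain $p(Q)\ge(1-n\gamma/\eps)\,x(t)-y(t)$.
	Since $t$ pays at least $(1-\eps)p(Q)$, the claim follows by summing over $t$.

	By the two claims, our prices have revenue at least $(1-\eps)^2\,\OPT$.
\end{proof}

With arbitrary demands, Theorem~\ref{thm:fptas} cannot be improved to an exact polynomial algorithm unless $\mathrm{P}=\mathrm{NP}$.
The proof uses the familiar equal-revenue demand curves, which make several prices of an edge equally good.

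\begin{theorem}\label{thm:sp}
	With integer costs and rational demands written in binary, \StackSPT is NP-hard in acyclic networks of treewidth $2$.
	Under ETH, it cannot be solved in these networks in $s^{o(k)}$ time, where $s$ is the length of the input.
\end{theorem}
\begin{proof}
	Consider an instance of $k$-SUM with $k\ge 3$ and numbers in $\{0,\dots,U\}$, where $U\ge 1$.
	Add $kU$ to the elements of $A_1,\dots,A_{k-1}$ and $(k-1)kU$ to those of $A_k$. This preserves the answer.
	Write $A_i=\{a_{i,1}<\dots<a_{i,\ell_i}\}$. Now $a_{i,1}>0$ and $a_{i,\ell_i}\le(1+1/k)\,a_{i,1}$.

	Take vertices $r=u_0,u_1,\dots,u_{k-1}$ of demand $0$. The priceable edges are $e_i=u_{i-1}u_i$ for $i<k$, and $e_k=u_0u_{k-1}$.
	Write $e_i=s_it_i$. Put $h_i=k-1-i$ for $i<k$, put $h_k=0$, and define
	\[
		C_i=(h_i+1)\,a_{i,1},\qquad D_{i,j}=C_i/a_{i,j}-h_i\quad(1\le j\le \ell_i),\qquad D_{i,\ell_i+1}=0.
	\]
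	Since $h_i<k$, we have $1=D_{i,1}>\dots>D_{i,\ell_i}>0$.
	For each $i$ add a fixed edge $s_it_i$ of cost $a_{i,\ell_i}$. For each $j\le\ell_i$ add a vertex $v_{i,j}$ of demand $D_{i,j}-D_{i,j+1}$,
	a fixed edge $t_iv_{i,j}$ of cost $1$, and a fixed edge $s_iv_{i,j}$ of cost $1+a_{i,j}$.
	The network is acyclic. Its underlying graph is a cycle with paths of length one or two added parallel to its edges, so it has treewidth $2$.

	Given $p$, let $x_i=d_p(t_i)-d_p(s_i)$. Then $x_1+\dots+x_{k-1}=x_k$ and $\sum_i d_p(s_i)=\sum_i h_ix_i$.
	Since $x_i\le a_{i,\ell_i}$, there is a smallest index $j(i)$ with $x_i\le a_{i,j(i)}$.
	If $j<j(i)$, the vertex $v_{i,j}$ is served directly from $s_i$ and pays at most $d_p(s_i)$.
	If $j\ge j(i)$, it pays at most $d_p(t_i)=d_p(s_i)+x_i$. This includes the tie $x_i=a_{i,j}$, because then $x_i>0$. Hence
	\[
		\rho(p)~\le~\sum_{i}\bigl(d_p(s_i)+x_iD_{i,j(i)}\bigr)~=~\sum_i C_i\,\frac{x_i}{a_{i,j(i)}}~\le~\sum_i C_i ,
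	\]
	and equality forces $x_i\in A_i$ for all $i$.

	Conversely, given a solution $x_1,\dots,x_k$ of $k$-SUM, set $p(e_i)=x_i$. Then $d_p(t_i)-d_p(s_i)=x_i$,
	each $u_i$ has a shortest path consisting of priceable edges, and all the inequalities above are tight.
	So $\OPT=\sum_iC_i$ if and only if the $k$-SUM instance has a solution.
	The reduction takes polynomial time and preserves $k$. This gives NP-hardness, and Theorem~\ref{thm:pw} gives the second statement.
\end{proof}

We finish by combining the upper and lower bounds.

\begin{corollary}\label{cor:eth}
	Consider planar networks with $n$ vertices, $O(n)$ edges, costs in $\{0,\dots,5\}$ and demands in $\{0,\dots,n\}$.
	In these networks \StackSPT can be solved exactly in $2^{O(\sqrt n\log n)}$ time.
	Under ETH there is a constant $\eps_0>0$ such that, for every $\delta>0$, no $(1+\eps_0)$-approximation runs in $2^{O(n^{1/2-\delta})}$ time.
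\end{corollary}
\begin{proof}
	Planar separators~\cite{lt} give a tree decomposition of width $O(\sqrt n)$ in polynomial time, and Lemma~\ref{le:exact} gives the upper bound.
	For the lower bound, take $\Gamma$ from Theorem~\ref{thm:dinur}. It has $O(N)$ edges, so $G(\Gamma)$ has $n=O(N^2)$ vertices.
	By Lemma~\ref{le:value}, the optimum is at most $24N$ and differs by at least $\eta N$ between the two cases.
	So for $\eps_0=\eta/25$ and $0<\delta<1/2$, such an approximation would decide satisfiability in time $2^{O(N^{1-2\delta})}=2^{o(s)}$.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
	Let $\mathcal C$ be a minor-closed class of graphs, and consider \StackSPT in directed networks whose underlying simple graph is in $\mathcal C$.
	If $\mathcal C$ excludes some planar graph, the problem has an FPTAS.
	Otherwise it is NP-hard to approximate within a factor of $1.005$, even with unit costs and unit demands.
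\end{corollary}
\begin{proof}
	A minor-closed class that excludes a planar graph has bounded treewidth~\cite{rs}, and Theorem~\ref{thm:fptas} applies.
	Any other class contains all planar graphs, and Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
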